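# A Primal-Dual Algorithm with Randomly Truncated Dykstra Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

The primal-dual algorithm of Pock, Cremers, Bischof and Chambolle projects onto an intersection of convex sets in every iteration. Its convergence theorem takes this projection to be exact, although it is computed by Dykstra's iterative method. We show that it suffices to warm-start Dykstra's method, visit the sets in random order, and stop on a coin toss. Assume that a saddle point exists, with Lagrange multipliers for the individual sets. If each set is visited more than twice per iteration on average, the iterates converge for all step sizes $\tau\sigma L^2<4/3$, the optimal range for exact projections. Convergence is almost sure and in mean square in finite dimension, and almost sure and weak in separable Hilbert spaces. The averaged iterates have expected error $O(1/N)$. For mean-square convergence, both constants $2$ and $4/3$ are best possible. In cyclic order, no fixed number of sweeps works for all problems.

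## 1. Introduction

In 2009 Pock, Cremers, Bischof and Chambolle [19] reduced a convex relaxation of the Mumford-Shah functional to the problem

$$\min_{x\in C}\max_{y\in K}\ \mathcal L(x,y)=\langle Ax,y\rangle+\langle g,x\rangle-\langle h,y\rangle, \tag{1}$$

where $C$ and $K$ are closed convex sets and $A$ is linear with norm $L$. They solved it by the iteration

$$\begin{cases}
y^{n+1}=\Pi_K\big(y^n+\sigma(A\bar x^n-h)\big)\\
x^{n+1}=\Pi_C\big(x^n-\tau(A^*y^{n+1}+g)\big)\\
\bar x^{n+1}=x^{n+1}+\theta(x^{n+1}-x^n)
\end{cases} \tag{2}$$

with $\theta=1$. Their main result [19, Theorem 2] is that, in finite dimension, (2) converges if a saddle point exists and $\tau\sigma L^2<1$.

In their application $K=K_1\cap\dots\cap K_r$, and only the projections onto the individual $K_i$ are cheap. The projection $\Pi_K$, which dominates the cost, is approximated by Dykstra's method [4]. This inner loop must be stopped after finitely many steps, and the theorem does not say how many are enough.

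### 1.1. Related Work

Chambolle and Pock [6] extended (2) to proximal maps. For $\theta=1$, the step size condition was relaxed to $\tau\sigma L^2\le1$ by Condat [10] and to $\tau\sigma L^2<4/3$ by Li and Yan [16]. Banert, Upadhyaya and Giselsson [2] obtained the sharp bound $4/(1+2\theta)$ for $\theta>1/2$, and Upadhyaya [23] gave a sufficient condition for smaller $\theta$. The results of [2, 16, 23] assume exact proximal maps.

Inexact versions converge under summable errors [10, 20], or under a relative error test combined with a correction step [1]. For general convex sets, these conditions give no fixed bound on the inner work. The closest results to ours fix the number of inner steps. Liu, Xu and Yin [17] do so for a preconditioned form of (2), assuming strong convexity. Chen and Loris [8] do so for a forward-backward outer iteration, which receives an average of warm-started inner iterates.

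One can also avoid the inner loop by changing the method. Giving each $K_i$ a multiplier with step size $\tau'$ leads, for $\theta=1$, to the condition $\sigma(\tau L^2+r\tau')<4/3$. Thus $\tau'=O(1/(r\sigma))$, whereas Dykstra's method uses the step $1/\sigma$. The randomized splittings [5, 11, 14] also have bounded work per iteration, with step sizes or extrapolations scaled by the sampling probabilities.

When $A=0$, truncating Dykstra's loop gives a multi-block alternating direction method of multipliers (ADMM). With one cyclic sweep this method can diverge [7]. Divergence has also been observed when the blocks and the multiplier are sampled uniformly and independently [22].

### 1.2. Contribution

We prove convergence of (2) with an inner loop whose expected length depends only on the number of sets. The loop is warm-started, randomly ordered and randomly stopped, and its last iterate is used in place of the projection. The outer iteration is unchanged, and the whole step size range of [2] is retained. No strong convexity, error bound or accuracy test is needed. The one additional hypothesis, the existence of multipliers for the sets $K_i$, holds at every saddle point of the discrete Mumford-Shah relaxation. Our conditions on the parameters are also necessary for mean-square convergence on all problems.

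The proof borrows several tools. Dykstra's method is read as dual coordinate descent [13] and measured by the distance-plus-objective potential of randomized coordinate descent [18]. The identity for geometrically stopped loops appears in [15]. Subgradient inequalities between consecutive iterates are used as in [2], and almost sure convergence follows the pattern of [9]. The new step is to combine the inner and outer estimates without any loss in step size, which becomes possible at two visits per set.

## 2. The Saddle-Point Problem

Let $X,Y$ be separable real Hilbert spaces, and let $A:X\to Y$ be linear with norm $L<\infty$. We treat the more general problem

$$\min_{x\in X}\max_{y\in Y}\ \langle Ax-h,y\rangle+G(x)-\sum_{i=1}^rF_i(y), \tag{3}$$

where $G$ and the $F_i$ are proper, convex and lower semicontinuous. Problem (1) is the case $G=\iota_C+\langle g,\cdot\rangle$, $F_i=\iota_{K_i}$, where $\iota$ denotes the indicator function. For comparison, we recall the result for exact projections.

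**Theorem 1** ([2]). *Let $\theta>1/2$ and suppose that (1) has a saddle point. If $\tau\sigma L^2<4/(1+2\theta)$, the iterates (2) converge weakly to a saddle point. If $\tau\sigma L^2\ge4/(1+2\theta)$, convergence can fail.*

We assume that there is a triple $(\hat x,\hat y,\hat p)$, with $\hat p=(\hat p_1,\dots,\hat p_r)$, such that

$$-A^*\hat y\in\partial G(\hat x),\qquad \hat p_i\in\partial F_i(\hat y),\qquad A\hat x-h=\sum_i\hat p_i. \tag{4}$$

Then $(\hat x,\hat y)$ is a saddle point of (3). Conversely, in finite dimension every saddle point of (1) extends to a solution of (4) if the $K_i$ are polyhedral or if their relative interiors intersect [21, Corollary 23.8.1].

## 3. Numerical Algorithms

### 3.1. The Inner Loop

Dykstra's method acts on states $(y,p)\in Y\times Y^r$. Its $i$-th step $T_i$ replaces $y$ and $p_i$ by

$$y'=\operatorname{prox}_{\sigma F_i}(y+\sigma p_i),\qquad p_i'=p_i+(y-y')/\sigma, \tag{5}$$

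and leaves the other multipliers unchanged. For problem (1), the proximal map is $\Pi_{K_i}$.

Fix positive probabilities $q_0,\dots,q_r$ with sum one. The *random loop* $\mathcal D$ draws indices independently according to $q$. For each index $i\ge1$ it applies $T_i$, and at the first index $0$ it returns the current state. In particular, it may make no step at all. The expected number of applications of $T_i$ is

$$\mu_i=q_i/q_0.$$

### 3.2. A Truncated Primal-Dual Algorithm

Choose $x^0\in\operatorname{dom}G$, $y^0\in Y$ and $p_i^0\in\operatorname{dom}F_i^*$, and put $\bar x^0=x^0$. For (1), one may take $p^0=0$. With a fresh, independent loop in each iteration, let

$$\begin{cases}
v^n=y^n+\sigma\big(A\bar x^n-h-\sum_ip_i^n\big)\\
(y^{n+1},p^{n+1})=\mathcal D(v^n,p^n)\\
x^{n+1}=\operatorname{prox}_{\tau G}(x^n-\tau A^*y^{n+1})\\
\bar x^{n+1}=x^{n+1}+\theta(x^{n+1}-x^n).
\end{cases} \tag{6}$$

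The first two lines run Dykstra's method for the first projection in (2), starting from the previous multipliers. The last two lines are those of (2).

**Theorem 2.** *Suppose that (4) has a solution, that $\theta\ge1/2$, and that*

$$\tau\sigma L^2<\frac4{1+2\theta},\qquad \mu_i>2\quad(i=1,\dots,r). \tag{7}$$

*(a) Almost surely, $z^n=(x^n,y^n,p^n)$ converges weakly to a (random) solution of (4). Moreover, $\mathbb E\sup_n\|z^n\|^2<\infty$. In finite dimension, $z^n$ converges almost surely and in mean square.*

*(b) For problem (1), let $x_N$ and $y_N$ be the averages of $x^1,\dots,x^N$ and $y^1,\dots,y^N$. For every nonempty bounded set $B\subset C\times K$ there is a constant $c$ such that, for all $N\ge1$ and all $i$,*

$$\mathbb E\sup_{(x,y)\in B}\big[\mathcal L(x_N,y)-\mathcal L(x,y_N)\big]\le\frac cN,\qquad \mathbb E\operatorname{dist}(y_N,K_i)^2\le\frac c{N^2}.$$

Appendix A contains the proof. The following converse is proved in Sections 4.1 and 4.2.

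**Theorem 3.** *Let $\theta\ge1/2$, $\tau,\sigma,L>0$ and $q$ be such that one of the inequalities (7) fails. Then there is an instance of (1) with $X=Y=\mathbb R$ and $\|A\|=L$, for which (4) is solvable, with the following property. For some $(x^0,y^0)\in C\times K$ and $p^0=0$, the iterates (6) do not converge in mean square to a saddle point.*

For $A=0$, the step $T_i$ minimizes over $p_i$ the augmented Lagrangian of the problem

$$\min_p\ \sum_iF_i^*(p_i)\quad\text{subject to}\quad\sum_ip_i=-h,$$

and drawing the index $0$ triggers the usual multiplier update. Under (4), randomly sampled multi-block ADMM therefore converges whenever the multiplier is sampled less than half as often as each block.

### 3.3. Application to the Mumford-Shah Relaxation

In [19], the dual variable consists of a vector $y^s(j,k)\in\mathbb R^2$ and a number $y^t(j,k)$ for each pixel $j$ and each level $k\le M$. For an image $f$ and weights $\lambda\ge0$, $\nu>0$, the constraints are

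$$y^t(j,k)\ge\tfrac14|y^s(j,k)|^2-\lambda(k/M-f_j)^2,\qquad \Big|\sum_{k=k_1}^{k_2}y^s(j,k)\Big|\le\nu.$$

We collect the parabolic constraints into one set and use one further set for each pair $k_1\le k_2$. Then $r=1+M(M+1)/2$, and each projection acts on all pixels in parallel.

The point $y^s\equiv0$, $y^t\equiv1$ is interior to every set. Hence (4) reduces to the existence of a saddle point, which is the hypothesis of [19]. With unit grid spacing we have $L^2\le12$. Theorem 2 thus applies with $\theta=1$, any $\tau\sigma<1/9$, $q_0=1/(3r+1)$ and $q_i=3q_0$. One iteration then takes $3r$ inner steps on average.

## 4. Examples

Throughout this section $g=0$ and $p^0=0$. All sets are subspaces and the origin is a saddle point, so (4) is solvable.

### 4.1. Large Step Sizes

This example comes from [2]. Let $C=K_i=\mathbb R$, $A=L$, $h=0$ and $\gamma=\tau\sigma L^2$. The inner loop does nothing, and

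$$x^{n+1}-2x^n+x^{n-1}=-\gamma\big((1+\theta)x^n-\theta x^{n-1}\big),\qquad n\ge1.$$

The characteristic polynomial takes the value $4-\gamma(1+2\theta)$ at $-1$. If the first inequality in (7) fails, it has a root $t\le-1$. Take $x^0=1$ and choose $y^0$ so that $x^1=t$. Then $x^n=t^n$ does not converge.

### 4.2. Short Loops

Suppose that $\mu=\mu_i\le2$ for some $i$. Let $A=L$, $C=K_i=\{0\}$, and $K_j=\mathbb R$ for $j\ne i$. Take $h=-1/\sigma$ and $y^0=0$, so that $v^0=1$.

The loop misses $K_i$ with probability $1/(1+\mu)$. In that case the pair $(y,v)=(y^n,v^n)$ moves to $(v,2v-y)$. Otherwise it moves to $(0,-y)$. For $Q(y,v)=y^2+v^2+\frac2\mu(y-v)^2$, expansion gives

$$\frac{Q(v,2v-y)+\mu\,Q(0,-y)}{1+\mu}=Q(y,v)+\frac{2-\mu}{1+\mu}\,v^2.$$

Hence $\mathbb E\,Q(y^n,v^n)\ge Q(0,1)>0$ for all $n$. Since $v^n=2y^n-y^{n-1}$ for $n\ge1$, the sequence $y^n$ cannot converge in mean square to $0$, the only point of $K$. This completes the proof of Theorem 3. ∎

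### 4.3. Cyclic Order

The random order cannot be replaced by the cyclic one. For a single warm-started sweep, this phenomenon is known from [7].

**Proposition 4.** *Replace $\mathcal D$ in (6) by $m_n$ cyclic sweeps, where the $m_n$ are independent and identically distributed with finite positive mean; constants are allowed. For all $\tau,\sigma,\theta$ there is an instance with three subspaces of $\mathbb R^4$ and $K=\{0\}$ for which $\|\mathbb Ey^n\|$ grows exponentially. If the multipliers are instead reset to zero before each iteration, $\mathbb Ey^n$ tends to a point outside $K$.*

*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$ and put $\omega=e^{2\pi\mathrm i/3}$. For small $\delta>0$, let

$$u_j=(\sqrt{1-\delta},\ \sqrt\delta\,\omega^j),\qquad K_j=\mathbb Cu_j\quad(j=1,2,3).$$

Take $C=\{0\}$, $h=-u_3/\sigma$ and $y^0=0$. Each $p_j$ stays orthogonal to $K_j$, so $T_j$ acts on $y$ as $\Pi_{K_j}$. One sweep multiplies $u_3$ by $\beta=(1-\delta+\delta\bar\omega)^3$, and $|\beta|<1$. By dominated convergence,

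$$\rho:=\mathbb E\beta^{m_0}=1-3\delta(1-\bar\omega)\,\mathbb Em_0+o(\delta).$$

We have $\mathbb Ey^n=\zeta_nu_3$, where $\zeta_0=0$, $\zeta_1=\rho$ and $\zeta_{n+1}=\rho(2\zeta_n-\zeta_{n-1})$. The characteristic roots are $1/(1\pm\varepsilon)$, with $\varepsilon^2=1-1/\rho$.

As $\delta\to0$ we have $\varepsilon\to0$, and the sign can be chosen so that $\arg\varepsilon\to-5\pi/12$. For small $\delta$ this gives $|1-\varepsilon|<1<|1+\varepsilon|$. Both roots occur in $\zeta_n$, because $\zeta_0=0\ne\zeta_1$. Thus $|\zeta_n|$ grows exponentially.

With resets, the recursion is $\zeta_{n+1}=\rho(\zeta_n+1)$, and its limit is $\rho/(1-\rho)\ne0$. ∎

## 5. Conclusion

When multipliers exist, the projection onto $K$ in (2) can be replaced by a warm-started, randomly ordered and randomly stopped Dykstra loop. Any average above two visits per set preserves the optimal step size range and the $O(1/N)$ ergodic rate. We have shown that two is the exact threshold for convergence in mean square. We have not determined the threshold for almost sure convergence alone, nor whether a randomly ordered loop of deterministic length suffices.

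## Appendix A

*Proof of Theorem 2.* Below, $c$ denotes constants independent of $n$ and $N$, and $\mathbb E_n$ denotes expectation conditional on the first $n$ loops.

**Step 1: normalization.** Fix a solution $\hat z=(\hat x,\hat y,\hat p)$ of (4). Take as new variables

$$(x-\hat x)/\sqrt\tau,\qquad(y-\hat y)/\sqrt\sigma,\qquad\sqrt\sigma\,(p_i-\hat p_i).$$

Replace $A$ by $\sqrt{\tau\sigma}A$, and replace $G$ and $F_i$ by the following functions, expressed in the new variables:

$$G(x)-G(\hat x)+\langle A^*\hat y,x-\hat x\rangle,\qquad F_i(y)-F_i(\hat y)-\langle\hat p_i,y-\hat y\rangle.$$

Then (5) and (6) keep their form, with $\tau=\sigma=1$, $h=0$ and $\hat z=0$. The number $\gamma=\|A\|^2$ satisfies

$$\gamma<\frac4{1+2\theta}\le2\le4\theta. \tag{8}$$

The functions $G$ and $F_i$ are now nonnegative and vanish at $0$. Their conjugates are therefore nonnegative too.

Put $s^n=\sum_ip_i^n$, $G_n=G(x^n)$ and $a^0=0$. For $n\ge1$, put

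$$a^n=x^n-x^{n-1},\qquad b^n=\bar x^n-\bar x^{n-1}=(1+\theta)a^n-\theta a^{n-1},$$

$$\xi^n=-a^n-A^*y^n\in\partial G(x^n).$$

Every $T_i$ preserves $y+\sum_jp_j$. Hence, for $n\ge1$,

$$s^n=y^{n-1}-y^n+A\bar x^{n-1},\qquad v^n=2y^n-y^{n-1}+Ab^n. \tag{9}$$

Finally, let $d_i^n=y^n-\operatorname{prox}_{F_i}(y^n+p_i^n)$. This is the change in $p_i$ that one more step $T_i$ would produce.

**Step 2: one inner step.** Let $H(y,p)=\frac12\|y\|^2+\sum_jF_j^*(p_j)$. Suppose that $H(y,p)<\infty$, and write $(y',p')=T_i(y,p)$ and $d=y-y'=p_i'-p_i$.

Since $y'\in\partial F_i^*(p_i')$, we have $F_i^*(p_i')-F_i^*(p_i)\le\langle y',d\rangle$. It follows that

$$H(y',p')-H(y,p)\le-\tfrac12\|d\|^2. \tag{10}$$

Squaring $y'+p_i'=y+p_i$ and using $\langle y',p_i'\rangle=F_i(y')+F_i^*(p_i')$ gives

$$\tfrac12\|p_i'\|^2-\tfrac12\|p_i\|^2+H(y',p')-H(y,p)=\langle y,p_i\rangle-F_i^*(p_i)-F_i(y'). \tag{11}$$

Define

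$$U(y,p)=\tfrac12H(y,p)+\sum_j\frac{\|p_j\|^2}{2\mu_j}.$$

Adding $(\mu_i/2-1)$ times (10) to (11), we obtain

$$\mu_i\big(U(y',p')-U(y,p)\big)\le\langle y,p_i\rangle-F_i^*(p_i)-F_i(y')-\frac{\mu_i-2}4\|d\|^2. \tag{12}$$

We also record integrability. By (9), (10) and induction, for each fixed $n$ the quantities $x^n$, $y^n$, $v^n$, $d_i^n$, $F_i^*(p_i^n)$ and all increments in the first $n$ loops are bounded by a deterministic constant. The loop lengths are geometric, so $p^n$ has all moments. Fenchel's equality then controls the nonnegative terms $G_n$, $G^*(\xi^n)$ and $F_i(y^n-d_i^n)$. All terms used below are thus integrable for each $n$.

**Step 3: the whole loop.** Let $S$ be the output of $\mathcal D$ started at $S_0$. The loop applies the word $i_1\dots i_k$ with probability $q_0q_{i_1}\cdots q_{i_k}$. Group the nonempty words by their last letter. Whenever $\Phi(S)$ is integrable, this gives

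$$\mathbb E\Phi(S)=q_0\Phi(S_0)+\sum_{i=1}^rq_i\,\mathbb E\Phi(T_iS),$$

or equivalently

$$\mathbb E\Phi(S)-\Phi(S_0)=\sum_{i=1}^r\mu_i\,\mathbb E\big[\Phi(T_iS)-\Phi(S)\big]. \tag{13}$$

Taking $\Phi=U$ and using (12), we get

$$\mathbb E_{n-1}\big[U(y^n,p^n)+D_n-\langle y^n,s^n\rangle\big]\le U(v^{n-1},p^{n-1}), \tag{14}$$

where

$$D_n=\sum_i\Big(F_i^*(p_i^n)+F_i(y^n-d_i^n)+\frac{\mu_i-2}4\|d_i^n\|^2\Big).$$

Next put $\delta_i^n=p_i^n-p_i^{n-1}$. The choices $\Phi=p_i$ and $\Phi=\|p_i-p_i^{n-1}\|^2$ in (13) give

$$\mathbb E_{n-1}\delta_i^n=\mu_i\,\mathbb E_{n-1}d_i^n,\qquad \mathbb E\|\delta_i^n\|^2=\mu_i\,\mathbb E\big[2\langle\delta_i^n,d_i^n\rangle+\|d_i^n\|^2\big]. \tag{15}$$

By Young's inequality, the second identity implies

$$\mathbb E\|\delta_i^n\|^2\le(4\mu_i^2+2\mu_i)\,\mathbb E\|d_i^n\|^2. \tag{16}$$

**Step 4: the outer step.** Let $n\ge2$ and set

$$J_n=\langle y^n,s^n\rangle+\tfrac14\|v^n\|^2-\tfrac14\|y^{n-1}\|^2.$$

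When we insert (9), all terms that do not contain $A$ cancel:

$$J_n=\langle A^*y^n,\bar x^n\rangle-\tfrac12\langle A^*y^{n-1},b^n\rangle+\tfrac14\|Ab^n\|^2. \tag{17}$$

Now substitute $A^*y^k=-a^k-\xi^k$ for $k=n-1,n$. The terms containing $\xi$ are

$$-\langle\xi^n,x^n\rangle-\theta\langle\xi^n,a^n\rangle+\tfrac{1+\theta}2\langle\xi^{n-1},a^n\rangle-\tfrac\theta2\langle\xi^{n-1},a^{n-1}\rangle.$$

We have $\langle\xi^n,x^n\rangle=G_n+G^*(\xi^n)$. Convexity gives $\langle\xi^k,a^k\rangle\ge G_k-G_{k-1}$ and $\langle\xi^{n-1},a^n\rangle\le G_n-G_{n-1}$. So these terms sum to at most

$$-G^*(\xi^n)-\tfrac12(G_n+G_{n-1})-\tfrac\theta2(G_n-G_{n-2}). \tag{18}$$

The other terms in (17) sum to at most

$$\begin{aligned}
&-\langle a^n,x^n+\theta a^n\rangle+\tfrac12\langle a^{n-1},b^n\rangle+\tfrac\gamma4\|b^n\|^2\\
&\quad=\tfrac12\|x^{n-1}\|^2-\tfrac12\|x^n\|^2+c_0\big(\|a^{n-1}\|^2-\|a^n\|^2\big)\\
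&\qquad-c_1\|a^n+a^{n-1}\|^2-c_2\|a^n-a^{n-1}\|^2,
\end{aligned} \tag{19}$$

where

$$c_0=\frac{2+2\theta-\gamma(1+2\theta)}8,\qquad c_1=\frac{4\theta-\gamma}{16},\qquad c_2=\frac{(1+2\theta)\big(4-\gamma(1+2\theta)\big)}{16}.$$

To check (19), use $2\langle a^n,x^n\rangle=\|x^n\|^2-\|x^{n-1}\|^2+\|a^n\|^2$ and compare coefficients. By (8), we have $c_1,c_2>0$ and $c_0>-1/8$.

For $n\ge1$ define

$$\begin{aligned}
V_n&=U(v^n,p^n)+\tfrac14\|y^n\|^2+\tfrac12\|x^n\|^2+\tfrac\theta2(G_n+G_{n-1})+c_0\|a^n\|^2,\\
R_n&=D_n+G^*(\xi^n)+\tfrac12(G_n+G_{n-1})+c_1\|a^n+a^{n-1}\|^2+c_2\|a^n-a^{n-1}\|^2.
\end{aligned}$$

Note that $U(y^n,p^n)+\frac14\|v^n\|^2=U(v^n,p^n)+\frac14\|y^n\|^2$. Combining (14) with (17)–(19) therefore yields

$$\mathbb E_{n-1}[V_n+R_n]\le V_{n-1},\qquad n\ge2. \tag{20}$$

Every term of $R_n$ is nonnegative. To bound $V_n$ from below, observe that

$$\|a^n\|^2=-\langle\xi^n,a^n\rangle-\langle y^n,Aa^n\rangle\le G_{n-1}+\tfrac\gamma2\|y^n\|^2+\tfrac12\|a^n\|^2.$$

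Thus $c_0\|a^n\|^2\ge-\frac14G_{n-1}-\frac\gamma8\|y^n\|^2$. Since $\theta\ge1/2$, we conclude that

$$V_n\ge U(v^n,p^n)+\tfrac{2-\gamma}8\|y^n\|^2+\tfrac12\|x^n\|^2\ge0. \tag{21}$$

Summing (20), and using (16) together with $\mu_i>2$, we find

$$\mathbb E\sum_{n\ge1}\Big(R_n+\|a^n\|^2+\sum_i\big(\|d_i^n\|^2+\|\delta_i^n\|^2\big)\Big)<\infty. \tag{22}$$

**Step 5: almost sure convergence.** The nonnegative supermartingale $V_n$ converges almost surely. By (21) and (22), almost surely $z^n$ is bounded and $R_n$, $a^n$, $d_i^n$, $\delta_i^n$ tend to zero. We work on this event.

By (9), the second differences of $y^n$ tend to zero. Hence, for each fixed $k$,

$$k(y^{n+1}-y^n)=y^{n+k}-y^n+o(1).$$

Since $y^n$ is bounded and $k$ is arbitrary, $y^{n+1}-y^n\to0$. Consequently $v^n-y^n\to0$, and

$$Ax^n-s^n=y^n-y^{n-1}+A(a^n-\theta a^{n-1}) \tag{23}$$

also tends to zero.

The solutions of (4) are the zeros of the operator

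$$(x,y,p)\mapsto\Big(\partial G(x)+A^*y,\ \ \sum_ip_i-Ax,\ \ \big(\partial F_i^*(p_i)-y\big)_i\Big).$$

This is a subdifferential plus a bounded skew linear map, so it is maximally monotone. Its graph is therefore closed under weak convergence of the argument and strong convergence of the value [3, Corollary 25.5 and Proposition 20.38]. Its value at $(x^n,y^n,p^n+d^n)$ contains the vector

$$\Big(-a^n,\ \ s^n-Ax^n+\sum_id_i^n,\ \ -d^n\Big),$$

which tends to zero. So every weak cluster point of $z^n$ solves (4).

We also have

$$2V_n-\Big(\|x^n\|^2+\|y^n\|^2+\sum_i\|p_i^n\|^2/\mu_i\Big)\to0.$$

In the original variables, this says that the distance from $z^n$ to $\hat z$ converges almost surely, in a Hilbert norm that does not depend on $\hat z$. Apply this to a countable dense set of solutions of (4). On a single event of probability one, the distance to each of these solutions converges. By the triangle inequality, so does the distance to every solution.

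Opial's lemma [3, Lemma 2.47] states that these two properties, convergent distances to all solutions and weak cluster points that are solutions, imply weak convergence to a solution.

**Step 6: convergence in mean square.** Let

$$W_n=\Big(\frac{x^n}{\sqrt2},\ \frac{y^n}2,\ \frac{v^n}2,\ \Big(\frac{p_i^n}{\sqrt{2\mu_i}}\Big)_i\Big).$$

Then $\big|V_n-\|W_n\|^2\big|\le cR_n$. For $n\ge2$, write $W_n=\widetilde W_n+e_n$ with $\widetilde W_n=\mathbb E_{n-1}W_n$. Jensen's inequality and (20) give

$$\|\widetilde W_n\|^2\le\|W_{n-1}\|^2+\eta_n,\qquad\eta_n=c\,(R_{n-1}+\mathbb E_{n-1}R_n),$$

and $\mathbb E\sum_n\eta_n<\infty$ by (22).

By (9) and the identity $y^n=v^{n-1}-\sum_i\delta_i^n$, the vector $W_n$ is the sum of a vector determined by the first $n-1$ loops and a fixed bounded linear function of $(a^n,\delta^n)$. Hence $\mathbb E\sum_n\|e_n\|^2<\infty$, again by (22). Moreover,

$$\|W_n\|^2\le\|W_{n-1}\|^2+\eta_n+\|e_n\|^2+2\langle\widetilde W_n,e_n\rangle.$$

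The last term is a martingale difference. Davis's inequality [12] bounds the expected maximum of a real martingale starting at zero by a constant times the expected square root of its quadratic variation. With $\Lambda_N=\mathbb E\max_{1\le n\le N}\|W_n\|^2<\infty$, it gives

$$\Lambda_N\le c+c\,\mathbb E\Big[\max_{2\le n\le N}\|\widetilde W_n\|\Big(\sum_n\|e_n\|^2\Big)^{1/2}\Big]\le c+c\sqrt{\Lambda_N+c}.$$

So $\Lambda_N$ is bounded, and $\mathbb E\sup_n\|z^n\|^2<\infty$. In finite dimension, Step 5 and dominated convergence now give convergence in mean square. This proves (a).

**Step 7: the rates.** By (15) and (22), the sums $\sum_{n=1}^N(\mu_id_i^n-\delta_i^n)$ form a martingale that is bounded in mean square. The $\delta_i^n$ telescope, so Step 6 implies

$$\sup_N\ \mathbb E\Big\|\sum_{n=1}^Nd_i^n\Big\|^2<\infty. \tag{24}$$

For problem (1) we have $y^n-d_i^n\in K_i$. By convexity, $\operatorname{dist}(y_N,K_i)\le\frac1N\big\|\sum_{n=1}^Nd_i^n\big\|$, which proves the second estimate in (b).

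In the normalized variables, $F_i$ agrees on $K_i$ with a continuous linear form $\ell_i$. Up to an additive constant,

$$\mathcal L(x,y)=\langle Ax,y\rangle+G(x)-\sum_i\ell_i(y)\qquad(x\in C,\ y\in Y).$$

Let $(x,y)\in C\times K$. The Fenchel-Young inequality gives

$$\langle s^n,y\rangle-\sum_i\ell_i(y)\le\sum_iF_i^*(p_i^n),\qquad\langle\xi^n,x\rangle-G(x)\le G^*(\xi^n).$$

Also $\ell_i(y^n)=F_i(y^n-d_i^n)+\ell_i(d_i^n)$. Together these imply

$$\mathcal L(x^n,y)-\mathcal L(x,y^n)\le2R_n+\langle Ax^n-s^n,y\rangle+\langle a^n,x\rangle+\sum_i\ell_i(d_i^n).$$

Sum over $n=1,\dots,N$. The left side becomes $N\big[\mathcal L(x_N,y)-\mathcal L(x,y_N)\big]$. On the right, the vectors $a^n$ telescope, and so do the vectors $Ax^n-s^n$, by (23). Take the supremum over $B$ and then the expectation. By (22), (24) and Step 6, the right side stays bounded as $N$ grows. Dividing by $N$ proves (b). ∎
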